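# A short proof of the limit theorem for the unimodal maximum likelihood estimator of a probability mass function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Balabdaoui and Jankowski on the limiting distribution, in $\ell_k$ for $2\le k\le\infty$, of the maximum likelihood estimator of a unimodal probability mass function (pmf) from independent observations. The mode is unknown, and the support may be known or estimated. The proof compares the likelihood of the estimator with that of three explicit competitors. It needs neither the theory of isotonic regression nor a preliminary consistency theorem, and it removes the logarithmic moment condition of the original result. Under that condition, we also give a brief proof of consistency when the true pmf is not unimodal.

## 1 Introduction

Counts and rounded measurements often have a distribution with a single peak, whose location is not known in advance. Balabdaoui and Jankowski (2016), henceforth BJ, studied the maximum likelihood estimator (MLE) under this constraint. Their main result, BJ Theorem 5.1, identifies the weak limit of $\sqrt n(\widehat p_n-p_0)$ when the true pmf $p_0$ is unimodal and has a logarithmic moment. It is the basis of their confidence bands. (We use the numbering of their manuscript of October 5, 2015.)

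For a decreasing pmf, the corresponding limit was found by Jankowski and Wellner (2009), and Anevski and Pastukhov (2017) extended it to isotonic estimation on a countable pre-ordered set. In those problems the estimator is a least squares projection onto a fixed convex cone. Such projections are directionally differentiable at points of the cone (Zarantonello, 1971), so a delta method is also available; see Fang and Santos (2019). The unimodal problem is different: the model is not convex, the mode is selected by likelihood rather than least squares, and the constraint changes with the observed support.

To our knowledge, the proof of BJ is the only one available. It first develops Kullback–Leibler projections and a consistency theorem in order to locate the mode. It then treats the monotone parts through isotonic regression and truncation of the tails, and the modal part through the argmax theorem.

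Here we work from the definition of the MLE and test it against three competitors.

1. *Sorting* its values on one side of the true modal region shows that $\widehat p_n$ and $p_0$ have a common mode, once the empirical pmf is close to $p_0$.
2. *Tilting* it by $e^{t(p_0-\widehat p_n)}$ gives a quadratic inequality, which yields the rate $\sqrt n$ and turns coordinatewise convergence into $\ell_2$ convergence.
3. *Replacing* it on one interval of constancy of $p_0$ identifies the limit there.

None of these steps places a condition on the tails of $p_0$.

Several ingredients have earlier sources. The first step adapts the level-set proof of the Hardy–Littlewood rearrangement inequality (Lieb and Loss, 2001, Chapter 3). The inequality of the second step is the familiar one for convex projections. Its use to pass from weak to strong convergence is the Radon–Riesz argument, as employed in the differentiation of projections; cf. Haraux (1977). The third step applies to every interval of constancy the likelihood expansion that BJ use on the modal region. Our contribution is the use of the first two competitors, which makes the rest of the original apparatus unnecessary.

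Section 2 defines the estimator. Section 3 contains the finite sample inequality and, for completeness, the consistency theorem of BJ. Section 4 states the limit theorem and compares the two proofs. Complete proofs are in the Appendix, and they use no result of BJ.

## 2 Maximum likelihood estimation

### 2.1 Unimodal sequences

Let $p_0$ be a pmf with support $S_0=\{s_i\}_{i\in K}$, where $K\subset\mathbb Z$ and $s_i$ is increasing in $i$. Only the order of the points matters, so we identify $s_i$ with $i$. Thus $S_0\subset\mathbb Z$ and $p_0>0$ on $S_0$. Norms and inner products are taken with respect to counting measure.

A real function on $T\subset S_0$ is *unimodal on $T$*, with *mode* $m\in T$, if it is non-decreasing on $T\cap(-\infty,m]$ and non-increasing on $T\cap[m,\infty)$. Every point at which such a function attains its maximum is a mode. We write $\mathcal U^1(T)$ for the set of pmfs that vanish outside $T$ and are unimodal on $T$.

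When $p_0$ is unimodal, we call its maximal intervals of constancy in $S_0$ *blocks*. They are finite and partition $S_0$. The block on which $p_0$ is largest is the *modal region* $\mathcal M$.

### 2.2 The estimator

Let $\overline p_n$ be the empirical pmf of $n$ independent observations from $p_0$, let $S_n$ be its support, and put

$$L_n(p)=\sum_{i\in S_n}\overline p_n(i)\log p(i).$$

The MLE $\widehat p_n$ maximizes $L_n$ over $\mathcal U^1(T_n)$, where

$$T_n=\begin{cases}S_n&\text{if the support is unknown,}\\ S_0\cap[\min S_n,\max S_n]&\text{if the support is known.}\end{cases}$$

The second case amounts to maximizing over $\mathcal U^1(S_0)$, because deleting mass outside $T_n$ and renormalizing increases the likelihood.

A maximizer exists by compactness. It is positive on $S_n$, and hence on $T_n$. Ties may be broken by any rule that makes $\widehat p_n$ a function of $\overline p_n$, such as the smallest-mode rule of BJ.

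If $u$ is positive and unimodal on $T_n$, then normalizing $u$ gives an element of $\mathcal U^1(T_n)$. Therefore

$$L_n(u)-L_n(\widehat p_n)\ \le\ \log\sum_{i\in T_n}u(i)\ \le\ \sum_{i\in T_n}\{u(i)-\widehat p_n(i)\}.\tag{2.1}$$

All of our likelihood comparisons are instances of (2.1).

## 3 A finite sample inequality and consistency

### 3.1 The well-specified model

For unimodal $p_0$, define

$$\delta=\max_i p_0(i)-\sup_{i\in S_0\setminus\mathcal M}p_0(i),$$

with $\sup\emptyset=0$. Since $p_0$ is summable, $\delta>0$. The following statement is deterministic.

**Proposition 3.1.** *Suppose that $p_0$ is unimodal and that $\|\overline p_n-p_0\|_1<\delta$. Then $\widehat p_n$ has a mode in $\mathcal M$, and*

$$\|\widehat p_n-p_0\|_2^2\ \le\ \langle\overline p_n-p_0,\ \widehat p_n-p_0\rangle.\tag{3.2}$$

*In particular, $\|\widehat p_n-p_0\|_2\le\|\overline p_n-p_0\|_2$.*

### 3.2 Consistency

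For a general $p_0$, let $L(p)=\sum_i p_0(i)\log p(i)\in[-\infty,0]$, and let $L^*$ be the supremum of $L$ over $\mathcal U^1(S_0)$. When $L^*$ is finite, the maximizers are exactly the Kullback–Leibler projections in the sense of BJ, that is, the $q\in\mathcal U^1(S_0)$ with $\sum p_0\log(q/p)\ge0$ for all $p\in\mathcal U^1(S_0)$. We denote the set of maximizers by $\{\widehat p_0\}$.

The next result contains BJ Theorem 4.4. It is not needed for the limit theorem.

**Theorem 3.2.** *Let $d$ be the Hellinger distance or an $\ell_k$ distance, $1\le k\le\infty$.*

1. *If $p_0$ is unimodal, then $d(\widehat p_n,p_0)\to0$ almost surely.*
2. *If $p_0$ is any pmf with $\sum_{i\ne0}p_0(i)\log|i|<\infty$, then $L^*$ is finite and attained, and $\inf_{q\in\{\widehat p_0\}}d(\widehat p_n,q)\to0$ almost surely.*

The proof of the second part follows the compactification method of Wald (1949) and Kiefer and Wolfowitz (1956).

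## 4 Global asymptotics

### 4.1 The limit theorem

Let $p_0$ be unimodal. To each block $B$ we attach a closed cone $C_B\subset\mathbb R^B$, consisting of

- the non-decreasing vectors, if $B$ lies to the left of $\mathcal M$;
- the unimodal vectors, if $B=\mathcal M$;
- the non-increasing vectors, if $B$ lies to the right of $\mathcal M$.

Writing $w_B$ for the restriction of $w\in\ell_2(S_0)$ to $B$, define $\varphi[w]$ block by block through

$$\varphi[w]_B=\operatorname*{argmin}_{v\in C_B}\|v-w_B\|_2 .$$

This is the operator in BJ (5.15), where the three projections are called iso, uni and anti. For $B\ne\mathcal M$ the cone is convex, so the minimizer is unique.

Let $\mathbb W$ be the centered Gaussian element of $\ell_2(S_0)$ with

$$\operatorname{cov}(\mathbb W(i),\mathbb W(j))=p_0(i)1_{\{i=j\}}-p_0(i)p_0(j).$$

The following lemma shows that $\varphi[\mathbb W]$ is well defined.

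**Lemma 4.1.** *With probability one, $\mathbb W_{\mathcal M}$ has exactly one nearest point in $C_{\mathcal M}$.*

**Theorem 4.2.** *Suppose that $p_0$ is unimodal. Then, whether the support is known or unknown,*

$$\sqrt n(\widehat p_n-p_0)\ \Rightarrow\ \varphi[\mathbb W]\qquad\text{in }\ell_k(S_0),\quad 2\le k\le\infty.$$

This is BJ Theorem 5.1 without the assumption $\sum_{i\ne0}p_0(i)\log|i|<\infty$. For example, it covers $p_0(i)\propto1/(i\log^2i)$, $i\ge2$, for which that sum diverges.

### 4.2 Comparison with the original proof

Table 1 shows what replaces each part of the original argument.

*Table 1: The two proofs of the limit theorem. Numbers in the middle column refer to BJ.*

| Task | Original proof | Present proof |
|---|---|---|
| Locating the mode | Kullback–Leibler theory, tightness and consistency (4.1–4.4, 4.6, B.1–B.3) | Sorting |
| Limit on a block | Isotonic characterization and localization (2.3, B.4, C.3–C.6), and the argmax theorem on $\mathcal M$ | One Taylor expansion |
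| Convergence in $\ell_2$ | Isotonic contraction and two tail truncations | Inequality (3.2), by tilting |
| Uniqueness on $\mathcal M$ | Averaging matrices and Gaussian quadratic forms (B.5) | Differentiating the squared distance |

## Appendix

## A Proofs and technical details

Besides the strong law of large numbers and Fatou's lemma, we use four standard results.

- *Central limit theorem.* For every pmf $p_0$, we have $\mathbb W_n:=\sqrt n(\overline p_n-p_0)\Rightarrow\mathbb W$ in $\ell_2(S_0)$ (Jankowski and Wellner, 2009, Theorem 3.1).
- *Skorokhod's representation.* A weakly convergent sequence of laws on a separable metric space is realized by an almost surely convergent sequence of random elements.
- *Scheffé's lemma.* If pmfs converge pointwise to a pmf, they converge in $\ell_1$.
- *Rademacher's theorem.* A locally Lipschitz function on Euclidean space is differentiable almost everywhere.

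### A.1 Proof of Proposition 3.1

Write $q=\widehat p_n$, and $p(A)=\sum_{i\in A}p(i)$ for a pmf $p$ and a set $A$. An unobserved point of $\mathcal M$ would contribute at least $\delta$ to $\|\overline p_n-p_0\|_1$, so $\mathcal M\subset T_n$.

*Sorting.* Suppose that $q$ has no mode in $\mathcal M$. By symmetry, we may assume that it has a mode to the right of $m=\max\mathcal M$. Then $q$ is non-decreasing on $T_n$ up to $m$, and $q(m)<\max q$. Form $q^*$ from $q$ by sorting its values on $T^+=T_n\cap[m,\infty)$ into non-increasing order. This gives an element of $\mathcal U^1(T_n)$ with mode $m$.

For $t>0$, let

$$A_t=\{i\in T^+:q(i)>t\},\qquad A_t^*=\{i\in T^+:q^*(i)>t\}.$$

The set $A_t$ is an interval of $T^+$, and $A_t^*$ consists of the first $|A_t|$ points of $T^+$. The two sets coincide if $t<q(m)$, since then $m\in A_t$. Both are empty if $t\ge\max q$.

For $q(m)\le t<\max q$, pair the $j$th point of $A_t^*$ with the $j$th point of $A_t$. The former never lies to the right of the latter, and $p_0$ is non-increasing on $T^+$. Moreover, the first pair consists of $m$ and a point outside $\mathcal M$. Hence $p_0(A_t^*)-p_0(A_t)\ge\delta$, and so

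$$\overline p_n(A_t^*)-\overline p_n(A_t)\ \ge\ \delta-\|\overline p_n-p_0\|_1\ >\ 0.$$

Using $\log(x/y)=\int_0^\infty(1_{\{x>t\}}-1_{\{y>t\}})\,dt/t$ for $x,y>0$, we obtain

$$L_n(q^*)-L_n(q)=\int_{q(m)}^{\max q}\{\overline p_n(A_t^*)-\overline p_n(A_t)\}\,\frac{dt}{t}>0.$$

This contradicts the maximality of $q$. Thus $q$ and $p_0$ have a common mode.

*Tilting.* For $0<t\le1$, the function $(x,y)\mapsto xe^{t(y-x)}$ is non-decreasing in each variable on $[0,1]^2$. Since $q$ and $p_0$ have a common mode, $u=qe^{t(p_0-q)}$ is unimodal on $T_n$. By (2.1),

$$t\,\langle\overline p_n,\,p_0-q\rangle\ \le\ \sum_{i\in T_n}q(i)\big\{e^{t(p_0(i)-q(i))}-1\big\}.$$

Divide by $t$ and let $t\downarrow0$. As $q$ vanishes outside the finite set $T_n$, this gives $\langle\overline p_n-q,\,p_0-q\rangle\le0$, which is (3.2). The last assertion follows from the Cauchy–Schwarz inequality. □

### A.2 Proof of Theorem 3.2

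It suffices to treat the $\ell_1$ distance, because $\|p-q\|_k$ and $\sum(\sqrt p-\sqrt q)^2$ are both at most $\|p-q\|_1$. By the strong law and Scheffé's lemma, $\|\overline p_n-p_0\|_1\to0$ almost surely. Part 1 then follows from Proposition 3.1 and Scheffé's lemma.

For part 2, note that a non-negative summable function $u$ attains its maximum, and is therefore unimodal if and only if

$$u(j)\ge\min\{u(i),u(l)\}\quad\text{whenever }i<j<l\text{ lie in its domain.}\tag{A.3}$$

In particular, its restrictions are unimodal whenever it is.

The pmf proportional to $(1+|i|)^{-2}$ on $S_0$ is unimodal and has finite $L$ by the moment condition. Hence $L^*$ is finite. Choose $u_j\in\mathcal U^1(S_0)$ with $-\infty<L(u_j)\to L^*$. Almost surely, $\overline p_n\to p_0$ and $L_n(u_j)\to L(u_j)$ for every $j$. Fix such an outcome. By (2.1), $L_n(\widehat p_n)\ge L_n(u_j)$, so $\liminf_nL_n(\widehat p_n)\ge L^*$.

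Every subsequence of $(\widehat p_n)$ has a further subsequence converging pointwise to some $q\ge0$ with mass $c\le1$. Each point of $S_0$ eventually belongs to $T_n$, so $q$ satisfies (A.3). Fatou's lemma, applied to the non-negative terms $-\overline p_n(i)\log\widehat p_n(i)$ with $0\log0=0$, gives $L(q)\ge L^*$. Thus $c>0$ and $q/c\in\mathcal U^1(S_0)$, whence

$$L^*\ \ge\ L(q/c)\ =\ L(q)-\log c\ \ge\ L^*-\log c.$$

It follows that $c=1$ and $q\in\{\widehat p_0\}$. By Scheffé's lemma, the further subsequence converges to $q$ in $\ell_1$, which proves the claim. □

### A.3 Proofs for Section 4

That almost every point has a unique nearest point in a closed set is classical; see Erdős (1946) and Zajíček (1983). We include the usual differentiation argument, a version of which Wang (2026) uses for mixture likelihoods.

*Proof of Lemma 4.1.* Let $N\subset\mathbb R^{\mathcal M}$ be the set of points with more than one nearest point in $C_{\mathcal M}$. It is a countable union of closed sets. The function $f(w)=\operatorname{dist}(w,C_{\mathcal M})^2$ is locally Lipschitz. If $v$ is a nearest point to $w$, then $x\mapsto\|x-v\|_2^2-f(x)$ is non-negative and vanishes at $w$. Wherever $f$ is differentiable, this forces $v=w-\nabla f(w)/2$. By Rademacher's theorem, $N$ is Lebesgue null.

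Adding a constant vector preserves $C_{\mathcal M}$, and hence $N$. Let $\theta=\max p_0$, and let $\xi$ be standard normal and independent of $\mathbb W$. The Gaussian vector $\mathbb W_{\mathcal M}+\theta\xi\mathbf 1$ has covariance $\theta I$, so

$$P(\mathbb W_{\mathcal M}\in N)=P(\mathbb W_{\mathcal M}+\theta\xi\mathbf 1\in N)=0.\qquad\square$$

*Proof of Theorem 4.2.* Since $\|\cdot\|_k\le\|\cdot\|_2$ for $k\ge2$, it suffices to take $k=2$. Both $\overline p_n$ and $Z_n=\sqrt n(\widehat p_n-p_0)$ are functions of $\mathbb W_n$. By Skorokhod's representation, we may therefore assume that $\mathbb W_n\to\mathbb W$ in $\ell_2$ almost surely. Fix an outcome for which this convergence and the conclusion of Lemma 4.1 hold, and put $Z=\varphi[\mathbb W]$. We show that $\|Z_n-Z\|_2\to0$.

**1. Boundedness.** We have $\overline p_n\to p_0$ pointwise, and hence in $\ell_1$. By Proposition 3.1, for all large $n$ the MLE has a mode in $\mathcal M$ and

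$$\|Z_n\|_2^2\le\langle\mathbb W_n,Z_n\rangle.\tag{A.4}$$

Consequently $(Z_n)$ is bounded in $\ell_2$, and $\widehat p_n\to p_0$ pointwise.

**2. Convergence on a block.** Fix a block $B$, on which $p_0$ equals $\theta>0$, say. For large $n$, the set $T_n$ contains $B$ and its at most two neighbors in $S_0$. Since $\widehat p_n$ has a mode in $\mathcal M$, we then have $(Z_n)_B\in C_B$.

Given $v\in C_B$, let $u_n$ equal $\theta+v/\sqrt n$ on $B$ and $\widehat p_n$ elsewhere. Then $u_n\to p_0$ pointwise. So for large $n$, $u_n$ is positive on $T_n$, and between each neighbor of $B$ and the adjacent end of $B$ it satisfies the same strict inequality as $p_0$. It is therefore unimodal on $T_n$: a mode of $\widehat p_n$ in $\mathcal M$ serves as its mode if $B\neq\mathcal M$, and a mode of $v$ does if $B=\mathcal M$.

Inequality (2.1) for $u_n$ reads $G_n(v)\le G_n((Z_n)_B)$, where

$$G_n(x)=n\sum_{i\in B}\left\{\Big(\theta+\frac{\mathbb W_n(i)}{\sqrt n}\Big)\log\Big(1+\frac{x(i)}{\theta\sqrt n}\Big)-\frac{x(i)}{\sqrt n}\right\}.$$

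Since $\log(1+y)=y-y^2/2+O(|y|^3)$ as $y\to0$,

$$G_n(x)\ \to\ \frac{\|\mathbb W_B\|_2^2-\|x-\mathbb W_B\|_2^2}{2\theta}$$

uniformly on bounded subsets of $\mathbb R^B$. Hence every limit point $z$ of the bounded sequence $(Z_n)_B$ lies in $C_B$ and satisfies $\|z-\mathbb W_B\|_2\le\|v-\mathbb W_B\|_2$ for all $v\in C_B$. The nearest point is unique, so $(Z_n)_B\to Z_B$.

**3. Convergence in norm.** The sequence $(Z_n)$ is bounded in $\ell_2$ and converges to $Z$ coordinatewise. Thus $Z\in\ell_2$ and $Z_n\to Z$ in the weak topology of $\ell_2$.

Because $C_B$ is a cone, $t\mapsto\|tZ_B-\mathbb W_B\|_2^2$ is minimized over $t>0$ at $t=1$. This gives $\langle\mathbb W_B,Z_B\rangle=\|Z_B\|_2^2$, and summing over the blocks gives $\langle\mathbb W,Z\rangle=\|Z\|_2^2$. Finally, by (A.4) and the norm convergence of $\mathbb W_n$,

$$\|Z_n-Z\|_2^2\ \le\ \langle\mathbb W_n,Z_n\rangle-2\langle Z_n,Z\rangle+\|Z\|_2^2\ \longrightarrow\ \langle\mathbb W,Z\rangle-\|Z\|_2^2=0.\qquad\square$$
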